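# The Value of Prediction in Computation Offloading to Opportunistic Helpers: Sharp Worst-Case Laws at Large Energy Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offloading to an intermittently available helper can be controlled using forecasts of the helper CPU and channel, or using their statistics. We determine the worst-case value of each for monomial energy costs. The saving over local computing is measured in decibels, and the results are sharp to first order as this saving and the number of slots grow. Consider bufferless helpers in a stationary Markov environment with a fixed number of states. A controller that sees a fraction $w$ of the deadline ahead can retain the fraction
$$\eta(w)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\bigl(1-(k-1)w\bigr)_+^k$$
of the non-causal saving, and no larger fraction can be guaranteed. The policy uses a single statistic of the environment. With no statistics, the best fraction is $w$. If the numbers of slots and helpers are subexponential in the saving, the law $\eta(w)$ also holds for one helper whose buffer holds a fixed fraction of the task, and for independent two-state helpers with static channels and any buffer size. In the same regime, for the two-state model of Tao, You, Zhang and Huang without lookahead, the fraction is $3/4$ with no buffer or a large buffer. It falls to $1/2$ when the buffer holds four slots' share of the task.

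## I. Introduction

A small device can save energy by handing a task to a nearby helper whose CPU is free only part of the time. The device must then choose between sending data now, at a known cost, and waiting for an opportunity that may not come before the deadline. You and Huang [2] made this choice using non-causal knowledge of the helper CPU. Tao, You, Zhang and Huang [1] argued that such predictions are unreliable and costly, and replaced them with a Markov model of the CPU and the channel. This leaves a basic question: how much of the energy saving is lost by the replacement, and how much does a predictor of limited range recover? We answer it in the regime of large savings.

### A. Prior Works

*1) Offloading and transmission under a deadline:* For monomial costs and independent fading, Lee and Jindal [3] found the optimal causal scheduler. They also showed that for a fixed fading law the effect of a long deadline vanishes [4]. For an opportunistic helper, [1] gave the optimal causal policy without a buffer, and approximate policies for large and small buffers. It did not bound the gap to non-causal control. Our bounds are uniform over the transition probabilities and channel gains, so they include the cases where rare outages dominate the expected energy.

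*2) Prophet inequalities for costs:* Causal and non-causal cost minimization have been compared for convex costs [5] and for a single choice among i.i.d. costs [6]. The closest results concern a single choice among bounded i.i.d. costs [7], [8]. With one always-idle helper, memoryless fading and no lookahead, our problem is that one up to a factor polynomial in the number of slots. We claim no novelty for the value $\eta(0)=1-1/e$ in that special case. Windows of visible values were studied for reward maximization in [9]. To our knowledge, the curve $\eta(w)$ and the results on Markov dependence and buffers are new.

### B. Contributions

Two features separate offloading from a choice among independent costs.

- *(Memory)* Busy periods and fades persist. The probability of a bad stretch does not factor over slots, and we assume no bound on the mixing time.
- *(Buffering)* Data sent over a good channel is useful only if the CPU becomes idle later, and a finite buffer limits how much each idle slot can clear.

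Let the task have $D$ bits and $K$ slots, and let the buffer hold $Q$ bits. The fractions below are worst-case limits at large savings, in the regime made precise in Corollary 1.

1. *Value of prediction:* With lookahead $wK$, the fraction of the non-causal saving that can be guaranteed is exactly $\eta(w)$ (Theorems 1 and 2). This holds in finite-state environments with bufferless helpers, or with one helper and either $Q\le D/K$ or $Q\gg D/K$. It also holds for independent two-state helpers with static channels. The policy is explicit and uses no dynamic programming.
2. *Value of statistics:* The policy needs only the mean non-causal energy. Knowing the whole law does not improve the worst-case fraction. Knowing nothing lowers it to $w$ in the finite-state cases (Theorem 3).
3. *Effect of the buffer:* In the model of [1], causal control guarantees $3/4$ with no buffer or a large one (Theorem 4). It guarantees $1/2$ for every buffer size, and no more when $Q=4D/K$ (Theorem 5).

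Sections II and III set up the problem. Sections IV–VI give the three groups of results, and Section VII concludes.

## II. System Model

We use the model of [1], allowing $n\ge1$ helpers and more general dynamics. A user must compute $D$ continuously divisible bits within $K\ge2$ slots.

### A. Helper CPU and Channel Models

In slot $k$, helper $i$ is busy ($c_{k,i}=0$) or idle ($c_{k,i}=1$), and its channel gain is $h_{k,i}\ge0$. This *environment* is unaffected by the user's actions. We consider two alternative assumptions.

**Assumption 1 (Finite-State Environment).** There is a stationary Markov chain $X_1,X_2,\dots$ with at most $S$ states. Given the chain, the vectors $(c_k,h_k)$ are independent over $k$, and the law of $(c_k,h_k)$ is a fixed function of $X_k$.

The chain need not be observed, reversible or aperiodic. Taking $S=1$ covers every i.i.d. environment. The model of [1] has one helper, with independent two-state chains for the CPU and the channel. We call it the *two-state model*. It has $S=4$.

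**Assumption 2 (Independent Helpers).** Each gain $h_{k,i}=h_i$ is a constant. The helper CPUs follow independent stationary two-state Markov chains, which may differ between helpers.

### B. Models of Local Computing and Computation Offloading

Fix a monomial order $m>1$ and put $r=m-1$. In [1], $m=3$. Computing $u$ bits locally in one slot costs $\alpha u^m$, and sending them to helper $i$ costs $\lambda u^m/h_{k,i}$. In units of $\alpha$, these costs are
$$u^m\qquad\text{and}\qquad u^m/a_{k,i}^{\,r},\qquad\text{where } a_{k,i}=(\alpha h_{k,i}/\lambda)^{1/r}.$$
We call $a_{k,i}$ the *strength* of the link. The local CPU has strength 1, and a link of strength 0 cannot be used. Let $b_k=\sum_i c_{k,i}a_{k,i}$. Dividing $u$ bits among the idle helpers in proportion to their strengths costs $u^m/b_k^r$.

### C. Model of Opportunistic Computation Offloading

Each bit is sent at most once. Data sent to a busy helper waits in its buffer, whose content cannot exceed $Q$. An idle helper computes its buffer content and everything it receives in that slot. In slot $K$, the user computes all data that would otherwise remain unfinished, including data stranded in buffers. This is the *demand-computing* rule of [1].

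## III. Problem Formulation

A policy has *lookahead* $W\in\{0,\dots,K-1\}$ if its action in slot $k$ depends only on the environment up to slot $\min\{k+W,K\}$ and on independent randomization. Write $w=W/K$. The case $W=0$ is the causal control of [1], and $W=K-1$ is non-causal control.

Purely local computing costs $D^m/K^r$. Let $Y_\pi$ be the energy of a policy $\pi$ divided by this cost. Let $Y^*$ be the least such normalized energy on the realized sample path. Define the *savings*
$$G_\pi=-\ln \mathsf E\,Y_\pi,\qquad G^*(W)=\sup_{\pi\text{ with lookahead }W}G_\pi,\qquad G=-\ln\mathsf E\,Y^*.$$
The expectations include the initial state. The ratio $G^*(W)/G$ is the fraction of the non-causal saving, in decibels, that lookahead $W$ retains. We assume $G>0$. Constants in $O(\cdot)$ depend only on $m$.

The main results cover three cases.

- **Case 1 (No or negligible buffer).** Assumption 1 holds, and either $Q=0$, or $n=1$ and $Q\le D/K$.
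- **Case 2 (Buffered helper).** Assumption 1 holds, $n=1$ and $Q>D/K$.
- **Case 3 (Independent helpers).** Assumption 2 holds, with any $n$ and $Q$. Put $S=1$ in all formulas.

In Cases 1 and 3, put $z_k=b_k$ and $\nu=1$. In Case 2, put $z_k=a_{k,1}$ and $\nu=\lceil D/Q\rceil$.

**Lemma 1 (Non-Causal Energy).** Let $U$ be the sum of $a_{k,i}$ over all pairs $(k,i)$ such that helper $i$ is idle in at least one of the slots $k,\dots,K$. Then $Y^*\ge(1+U/K)^{-r}$. In Cases 1 and 2,
$$Y^*\ge2^{-m}\Bigl(1+\frac1K\sum_{k=1}^K z_k\Bigr)^{-r}.\tag{1}$$

*Proof.* See Appendix A. ∎

For $w\in[0,1]$, let $\psi$ be the continuous solution of the delay equation
$$\psi(t)=1\quad(t\le0),\qquad\psi'(t)=-\psi(t-w)\quad(t>0).\tag{2}$$
Termwise differentiation shows that $\psi(t)=1+\sum_{k\ge1}(-1)^k(t-(k-1)w)_+^k/k!$. Put
$$V(w)=\psi(1),\qquad\eta(w)=1-V(w).$$
The function $\eta$ is continuous. Up to its first zero, $\psi$ is nonincreasing and $\psi'\ge-1$. Hence $\psi$ is nonincreasing on $(-\infty,1]$, with values in $[0,1]$.

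## IV. Value of Prediction: No Buffer or Large Buffer

Throughout this section, fix an integer $H\ge6$ such that
$$K\ge2S\nu H^3.\tag{3}$$
Let $K_0=8SH^2$ in Case 1, and $K_0=2nK$ in Cases 2 and 3. Define
$$\Delta=\nu H\ln(G+2)+2S\nu H^2\ln S+3m\ln K_0 .$$

### A. Policy Design

Put $N=\nu H$, $B=\lfloor K/(N+1)\rfloor$ and $\omega=\lfloor W/B\rfloor$. Divide the first $NB$ slots into $N$ blocks of length $B$. At the start of block $j$, all blocks with index at most $j-1+\omega$ are fully visible.

Let $Z_j$ be the sum of $z_k$ over block $j$. Sending the whole task in that block, with hindsight and no buffer limit, has normalized cost $(K/Z_j)^r$. Define the *level* of the block by
$$x_j=\min\Bigl\{G,\ \bigl(G+r\ln(K/Z_j)\bigr)_+\Bigr\}.$$
We set $x_j=G$ if $Z_j=0$. In Case 2, we also set $x_j=G$ if the helper is busy throughout the block. For $j\ge0$, let
$$A_j=\frac1N\sum_{i\le\min\{j,N\}}x_i .$$

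**Definition 1 (Geometric-Mean Pricing).** The policy $\mathrm{GMP}(v)$ assigns to block $j$ the price
$$p_j=\exp\bigl(vG+A_{j-1+\omega}-G\bigr).$$
In slot $k$ of that block, it sends as many bits as the unsent data and the buffer permit, up to the cap
$$(D/K)\,p_j^{1/r}z_k.\tag{4}$$
In Cases 1 and 3, these bits go to the idle helpers in proportion to their strengths. Any data left after block $N$ is computed locally, evenly over the remaining slots. In Case 2, any leftover data is computed locally in slot $K$.

**Remark 1 (Meaning of the Price).** The price starts from a multiple of the mean non-causal energy. Each bad block that becomes visible multiplies it by the $N$th root of that block's relative cost. A bad block shows that the sample path is rare, and on a rare path the user can afford to pay more.

### B. Performance of the Policy

The analysis has a deterministic part and a probabilistic part. The constant $V(w)$ enters through the following inequality.

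**Lemma 2 (Growth with Lookahead).** Let $f:(0,1]\to[0,1]$ be measurable, let $F(t)=\int_0^tf$, and let $v>0$. Suppose that
$$f(t)\ge v+F(\min\{t+w,1\})\quad\text{for all }t.\tag{5}$$

(a) Then $v\le V(w)\,(v+F(1))$.

(b) If $w=0$ and $f$ takes at most $\Lambda$ nonzero values, then $v\le(1-1/\Lambda)^\Lambda(v+F(1))$.

*Proof.* See Appendix B. ∎

**Lemma 3 (Pathwise Energy Bound).** Let $v=V(w)+5/H$ and $\pi=\mathrm{GMP}(v)$. On every sample path,
$$Y_\pi\le(1+K_0^r)\exp(vG+A_N-G).$$

*Proof.* See Appendix C. ∎

The quantity $e^{A_N-G}$ is the geometric mean of the truncated block costs. On a given path it can far exceed the non-causal energy. The next lemma shows that its expectation cannot, on the exponential scale.

**Lemma 4 (Expected Geometric Mean).** In Cases 1–3,
$$(1+K_0^r)\,\mathsf E\,e^{A_N}\le\exp(5G/H+\Delta).$$

*Proof.* See Appendix D. ∎

Taking expectations in Lemma 3 and applying Lemma 4 gives the main result.

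**Theorem 1 (Achievable Saving).** In Cases 1–3, under (3), the policy $\pi=\mathrm{GMP}(V(w)+5/H)$ has lookahead $W$, always meets the deadline, and satisfies
$$G_\pi\ge\Bigl(\eta(w)-\frac{10}H\Bigr)G-\Delta .$$

### C. Converse

**Theorem 2 (Optimality of the Curve).** For every $K$, $W$ and $Q$, there are systems with i.i.d. slots and arbitrarily large $G$ in which
$$G^*(W)\le\Bigl(\eta(w)+\frac1K\Bigr)G+O(K^2).$$
They can be chosen to have one helper, or to have $K$ helpers satisfying Assumption 2.

*Proof.* See Appendix E. ∎

**Corollary 1 (Value of Prediction).** Fix $m$ and $S$. Consider a sequence of systems in one of Cases 1–3, with $K\to\infty$, $G\to\infty$ and $W/K\to w_0$. In Cases 2 and 3, suppose that $\ln(nK)=o(G)$. In Case 2, suppose also that $\nu=o(\min\{K,G/\ln G\})$. Then
$$\liminf\frac{G^*(W)}{G}\ge\eta(w_0).$$
In each case, some such sequence attains equality.

*Proof.* For fixed $H$, condition (3) eventually holds and $\Delta=o(G)$. Apply Theorem 1 and then let $H\to\infty$. For equality, take $G\ge K^3$ in Theorem 2, with $Q=0$ in Cases 1 and 3 and $Q=D$ in Case 2. ∎

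**Remark 2 (Uniformity and Complexity).** In Case 1, $\Delta$ depends on neither the deadline nor the number of helpers. In Case 3, the environment has $2^n$ states, but $\Delta$ grows only as $\ln n$. Given $G$, the policy uses $O(nK)$ arithmetic operations and elementary function evaluations in total.

**Remark 3 (Need for a Bound on the States).** Stationarity alone does not give Corollary 1. With $S=K$ states, the fraction can be at most $1/2+o(1)$ even when $W=K-2$. An example is given at the end of Appendix E.

## V. Value of Statistics

Geometric-mean pricing uses the transition probabilities and fading laws only through the number $G$. We now remove this number as well. A policy is *statistics-free* if it is the same for all laws of the environment.

**Theorem 3 (Prediction Without Statistics).**

(a) Let $\pi$ wait until slot $K-W$ and then follow an optimal schedule for the remaining slots, all of which are visible. In Cases 1–3, for every integer $H\ge6$ satisfying (3),
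$$G_\pi\ge\Bigl(w-\frac8H\Bigr)G-\Delta-r\ln\frac K{W+1}.$$

(b) For every statistics-free policy $\pi$ with lookahead $W$ for one helper, there are i.i.d. environments with arbitrarily large $G$ in which
$$G_\pi\le\Bigl(w+\frac2K\Bigr)G+O(K\ln K).$$

*Proof.* See Appendix F. ∎

Purely local computing attains the fraction 0. Thus, for finite-state environments in the regime of Corollary 1, the guaranteed fractions are as follows.

| Lookahead $w$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| No statistics | 0 | 0.100 | 0.250 | 0.500 | 0.750 | 1 |
| $G$ known, or the whole law known | 0.632 | 0.671 | 0.739 | 0.875 | 0.969 | 1 |

**Remark 4 (Statistics Versus Prediction).** In this worst-case sense, statistics alone are worth as much as a perfect predictor that covers 63% of the deadline and is used without statistics. For $w\ge1/2$ we have $\eta(w)=1-(1-w)^2/2$. So the loss is quadratic in the unseen part of the horizon with statistics, and linear without them.

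## VI. Causal Control: Two-State Channel and Small Buffer

We now take $n=1$ and $W=0$, as in [1]. A channel with few gain values allows a better fraction than $1-1/e$.

**Theorem 4 (Few Channel Values).**

(a) Suppose that Case 1 or Case 2 holds, that the integer $H\ge6$ satisfies (3), and that the channel gain takes at most $\Lambda$ positive values. Then
$$G^*(0)\ge\Bigl(1-\bigl(1-\tfrac1\Lambda\bigr)^\Lambda-\frac{10}H\Bigr)G-\Delta-m\ln(4K).$$

(b) For every even $K$ and every $Q$, there are instances of the two-state model with arbitrarily large $G$ in which $G^*(0)\le\frac34G+O(K)$.

*Proof.* See Appendix G. ∎

Since $\Lambda=2$ in the two-state model, its fraction is exactly $3/4$ in the regime of Corollary 1 with $\ln K=o(G)$. For a static channel, $\Lambda=1$ and the fraction is 1.

These results exclude buffers that hold a bounded number, greater than one, of the per-slot shares $D/K$. In that range the law changes.

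**Theorem 5 (Small Buffer).**

(a) For one helper, any buffer size and any law of the environment,
$$G^*(0)\ge\tfrac12G-r\ln(2K)-\ln3 .$$

(b) Let $K$ be divisible by 4 and let $Q=4D/K$. There are instances of the two-state model with arbitrarily large $G$ in which
$$G^*(0)\le\Bigl(\frac12+\frac2K\Bigr)G+O(K).$$

*Proof.* See Appendix H. ∎

Part (a) adapts the geometric-mean reservation price of online search [10].

**Remark 5 (Effects of Buffer).** The worst-case value of prediction is not monotone in the buffer size. As $Q$ passes from $0$ to $4D/K$ to $D$, the guaranteed fraction passes from $3/4$ to $1/2$ and back to $3/4$. With a small buffer, the cheap route needs many cycles of filling and clearing. The user must therefore rely on it for much of the horizon before learning whether it will finish the task.

## VII. Concluding Remarks

We have determined the worst-case fraction of the non-causal energy saving that survives when prediction is limited, with and without statistics. The results are first-order statements about large savings. Their additive terms are too large to give numerical guarantees for the five-slot examples of [1]. Two cases remain open: the exact curve for $w>0$ when $Q$ is a bounded multiple of $D/K$ exceeding $D/K$, and systems with several buffered helpers on fading channels.

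## Appendix

### A. Proof of Lemma 1

For amounts $u_l$ assigned to strengths $a_l>0$, Hölder's inequality gives
$$\Bigl(\sum_l u_l\Bigr)^m\le\Bigl(\sum_l u_l^m/a_l^r\Bigr)\Bigl(\sum_l a_l\Bigr)^r .$$
Every bit is computed locally or sent through a pair counted in $U$. The total strength of these choices is $K+U$, which proves the first claim. In Case 2 we have $U\le\sum_kz_k$, so (1) follows.

In Case 1, at most $D/2$ bits are computed by a helper after waiting in a buffer. This is clear if $Q=0$. Otherwise $n=1$, at most $K/2$ busy periods end in an idle slot, and each delivers at most $Q\le D/K$ bits. The other bits use total strength at most $K+\sum_kb_k$, which gives (1).

### B. Proof of Lemma 2

(a) Put $V=V(w)$ and $\rho(t)=\psi(t-w)=-\psi'(t)\ge0$ on $(0,1]$. Then $\int_0^1\rho=1-V$. By Fubini's theorem,
$$\int_0^1\rho(t)F(\min\{t+w,1\})\,dt=\int_0^1f(s)\int_{(s-w)_+}^1\rho(t)\,dt\,ds=\int_0^1f(s)\bigl(\rho(s)-V\bigr)ds .$$
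Multiply (5) by $\rho$ and integrate. The terms $\int\rho f$ cancel, leaving $0\ge v(1-V)-VF(1)$, which is the claim.

(b) By (5), $f$ is positive. Let its values be $\lambda_1<\lambda_2<\cdots$, taken on sets of measures $t_1,t_2,\dots$ with sum 1. Put $g_l=v+\sum_{i\le l}\lambda_it_i$. Let $t$ tend to the supremum of $\{f\le\lambda_l\}$ within that set. Then (5) gives $\lambda_l\ge g_l$. Hence
$$g_{l-1}=g_l-\lambda_lt_l\le(1-t_l)g_l .$$
It follows that $v\le(v+F(1))\prod_l(1-t_l)$. Pad the list $(t_l)$ with zeros to length $\Lambda$ and apply the arithmetic–geometric mean inequality.

### C. Proof of Lemma 3

We first record two facts about the sending rule (4), valid for any prices. Call block $j$ *good* if $x_j<G$ and $x_j\le G+\ln p_j$.

**Fact 1.** *The normalized transmission energy is at most $\max_jp_j$.*

Sending $u$ bits within the cap costs $u(u/z_k)^r\le u(D/K)^rp_j$, and at most $D$ bits are sent.

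**Fact 2.** *The helpers finish the task by the end of the $2\nu$-th good block, if there is one.*

In a good block $p_j\ge(K/Z_j)^r$, so the caps sum to at least $D$. In Cases 1 and 3, one good block therefore suffices. In Case 2, at some slot of a good block either the unsent data runs out or the buffer is full. The next good block contains an idle slot, because its level is below $G$, so the buffer has been cleared by its end. Group the good blocks into consecutive disjoint pairs. Each pair either finishes the task or yields a separate clearing of $Q$ bits. Since $\nu Q\ge D$, the fact follows.

Now let $\bar p=\exp(vG+A_N-G)$, which bounds every price. The normalized local energy is at most $(K/B)^r$ in Cases 1 and 3, and at most $K^r$ in Case 2. Since $K/B\le\min\{K,2(N+1)\}$, it is at most $K_0^r$ in every case. By Fact 1, the lemma holds if $\bar p\ge1$ or if nothing is computed locally.

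Suppose instead that $\bar p<1$ and some data is computed locally. By Fact 2, there are fewer than $2\nu$ good blocks. Since every price is below 1, every other block satisfies
$$x_j>vG+A_{j-1+\omega}.\tag{6}$$
On $((j-1)/N,j/N]$, define $f=1$ if block $j$ is good and $f=x_j/G$ otherwise. As $2\nu/N=2/H$,
$$F(\min\{j/N,1\})\le A_j/G+2/H\qquad(j\ge0).$$
Put $v'=v-4/H$. Since $\bar p<1$, we have $v'+F(1)<1$. So (5) holds with $v'$ on the good blocks.

Let $t$ lie in the interval of any other block $j$. Since $\omega\ge wN-1$, we have $(j-1+\omega)/N\ge t+w-2/N$. The function $F$ is nondecreasing and 1-Lipschitz, so (6) gives
$$f(t)\ge v-\frac2H-\frac2N+F(\min\{t+w,1\})\ge v'+F(\min\{t+w,1\}).$$
Lemma 2(a) now yields $v'\le V(w)(v'+F(1))\le V(w)$. This contradicts $v'=V(w)+1/H$.

### D. Proof of Lemma 4

Give each block a *label*. In Case 2, an all-busy block has the label "busy" and the value $\xi_j=G$. Every other block has label and value $\xi_j=\lfloor x_j\rfloor$. There are at most $(G+2)^N$ label sequences. A numerical label $\xi_j\ge1$ implies
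$$Z_j\le\sigma(\xi_j),\qquad\text{where }\sigma(\xi)=Ke^{(G-\xi)/r}.$$
Put $C=2^mK_0^r$ and $\kappa=(1-5/H)/N$. We show that every fixed label sequence satisfies
$$\Pr(\text{the sequence occurs})\le S^{2S\nu H^2}\prod_{j=1}^N\bigl(Ce^{-\xi_j}\bigr)^{\kappa}.\tag{7}$$

This suffices. We have $A_N\le1+\frac1N\sum_j\xi_j$, $N\kappa\le1$ and $(1/N-\kappa)\sum_j\xi_j\le5G/H$. Summing over the label sequences gives
$$\mathsf E\,e^{A_N}\le eC\,(G+2)^NS^{2S\nu H^2}e^{5G/H}.$$
Finally, $(1+K_0^r)eC\le K_0^{3m}$ because $K_0\ge288$.

Inequality (7) has the form of a chessboard estimate [11]. In place of reflection positivity, we use the standard decomposition of a walk into cycles.

**Cases 1 and 2.** Put $M=SH$ and $L=\lfloor B/M\rfloor$. By (3), $L\ge H$. Cut each block into $M$ *full segments* of length $L$ and one remainder segment, which may be empty. Let $T_0=(N+1)S(H+1)$. Then
$$K<(N+1)M(L+1)\le T_0L,\qquad T_0+S\le SN(H+3),\qquad2T_0\le K_0 .$$

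*Step 1: Repeating one condition.* The label of block $j$ forces a condition $\mathcal E_j$ on each of its full segments:

- for the label "busy", that the helper is busy throughout the segment;
- for a numerical label $\xi_j\ge1$, that $\sum z_k\le\sigma(\xi_j)$ over the segment;
- for the label 0, nothing.

We claim that
$$\Pr(\mathcal E_j\text{ holds on }T_0\text{ consecutive length-}L\text{ segments starting at slot }1)\le Ce^{-\xi_j}.\tag{8}$$
This is trivial for the label 0. The segments cover all $K$ slots. For the label "busy", Lemma 1 then gives $Y^*\ge1$. For a numerical label $\xi_j\ge1$, inequality (1) gives
$$Y^*\ge2^{-m}\bigl(1+T_0e^{(G-\xi_j)/r}\bigr)^{-r}\ge e^{\xi_j-G}/C .$$
Since $\mathsf E\,Y^*=e^{-G}$, Markov's inequality proves (8).

*Step 2: Expansion over states.* Let $\mu$ be the stationary law, and discard states of mass zero. There are $T=N(M+1)$ segments. For segment $t$, let $R_t(y,y')$ be the probability, starting from state $y$ in its first slot, that its condition holds and the state just after it is $y'$. Remainder segments carry no condition, and an empty segment has the identity kernel. The probability in (7) is at most
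$$\sum_{y_0,\dots,y_T}\mu(y_0)\prod_{t=1}^TR_t(y_{t-1},y_t).$$
Since $T+1\le2S\nu H^2$, it is enough to bound each term by $\prod_j(Ce^{-\xi_j})^\kappa$.

Fix a term. Choose $t_*$ minimizing $\mu(y_t)$, and put $\mu_*=\mu(y_{t_*})$. Define $\widetilde R_t(y,y')=\mu(y)R_t(y,y')/\mu(y')$. By stationarity, $\widetilde R_t\le1$. The term equals
$$\mu_*\prod_{t\le t_*}\widetilde R_t(y_{t-1},y_t)\prod_{t>t_*}R_t(y_{t-1},y_t),\tag{9}$$
and every factor here is at most 1.

*Step 3: Cycles.* The $M$ full segments of block $j$ share one kernel and define a walk of $M$ steps. Split this walk at $t_*$ if necessary. From each piece, remove simple cycles until a simple path remains. The removed cycles have total length at least $M-2S$. Around a cycle, the products of $R_t$ and of $\widetilde R_t$ agree.

Consider a removed cycle of length $d\le S$ and weight $\theta\le1$. Starting on this cycle and traversing it $\lceil T_0/d\rceil$ times is one way for the event in (8) to occur. Each of its states has mass at least $\mu_*$. Therefore
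$$\mu_*\,\theta^{\lceil T_0/d\rceil}\le Ce^{-\xi_j}.$$
Put $q_j=\min\{1,Ce^{-\xi_j}/\mu_*\}$. Since $d\lceil T_0/d\rceil\le SN(H+3)$, we obtain $\theta\le q_j^{\,d/(SN(H+3))}$. The product of the cycle weights in block $j$ is thus at most
$$q_j^{(H-2)/(N(H+3))}\le q_j^\kappa .$$
Drop all other kernel factors from (9). The term is at most $\mu_*^{1-N\kappa}\prod_j(Ce^{-\xi_j})^\kappa$, and $N\kappa\le1$. This proves (7).

**Case 3.** Let $a_i$ be the strength of helper $i$. Put $I_j=\{i:a_i>\sigma(\xi_j)\}$ if $\xi_j\ge1$, and $I_j=\varnothing$ otherwise. Every helper in $I_j$ must be busy throughout block $j$.

Let $\mu_i$ be the stationary busy probability of helper $i$, and let $\gamma_i$ be its busy-to-busy transition probability. It is busy in all $K$ slots with probability $\beta_i=\mu_i\gamma_i^{K-1}$. If this happens for all $i\in I_j$, where $\xi_j\ge1$, then $U\le nK\sigma(\xi_j)$. Lemma 1 and Markov's inequality give
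$$\prod_{i\in I_j}\beta_i\le Ce^{-\xi_j},$$
which also holds trivially when $\xi_j=0$.

Suppose that helper $i$ belongs to $d_i\ge1$ of the sets $I_j$. It is busy throughout those blocks with probability at most
$$\mu_i\gamma_i^{d_i(B-1)}\le\beta_i^{\,d_i(B-1)/(K-1)}\le\beta_i^{\,d_i\kappa}.$$
Here we used $d_i(B-1)\le K-1$ and $N(B-1)/K\ge1-1/H-2N/K\ge1-5/H$. Multiplying over the independent helpers and regrouping by blocks proves (7).

### E. Proof of Theorem 2

All the converses use the next lemma. An *option* is a slot together with a device, which is either the local CPU or a helper.

**Lemma 5 (Tools for Converses).**

(a) Fix a sample path and numbers $s_1,\dots,s_K\ge0$. Call an option in slot $k$ *weak* if its strength on this path is at most $e^{s_k/r}$. Suppose that every feasible schedule on the path assigns at least $D/K$ bits to weak options. Then every policy $\pi$ with lookahead $W$ has a slot $k$ such that
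$$G_\pi\le s_k-\ln P_k+O(\ln(nK)).$$
Here $P_k$ is the probability that the environment agrees with the path up to slot $\min\{k+W,K\}$. The slot $k$ depends on the policy and the path, but not otherwise on the law.

(b) Suppose that the slots are i.i.d. Suppose also that each slot determines a number $\zeta_k$ such that the task can be completed in that slot alone with normalized energy at most $K^re^{\zeta_k-g}$. If $\mathsf E\,e^{\zeta_k/K}\le2$, then $G\ge g-O(K)$.

*Proof.* (a) There are $K(n+1)$ options. On the given path, some weak option, say in slot $k$, receives at least $D/(K^2(n+1))$ bits on average over the policy's randomization. By Jensen's inequality, its mean normalized cost is at least $(K^2(n+1))^{-m}e^{-s_k}$. The policy incurs this cost whenever the part of the environment visible in slot $k$ agrees with the path.

(b) Since $\min_k\zeta_k\le\frac1K\sum_k\zeta_k$, independence gives $\mathsf E\,Y^*\le K^r2^Ke^{-g}$. ∎

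Let $f(t)=\psi(1-w-t)$ on $[0,1]$. This function is nonnegative and nondecreasing, with $f(1)=1$. By (2), its integral is $F(t)=\psi(1-t)-V(w)$. Hence
$$f(t)=V(w)+F(\min\{t+w,1\}).\tag{10}$$

Fix $g>0$. Put $\xi_0=0$ and $\xi_k=gf(k/K)$ for $1\le k\le K$. Take $K$ helpers. Helper $i$ has strength $e^{(g-\xi_{i-1})/r}$ and is busy with probability $\frac12e^{-(\xi_i-\xi_{i-1})/K}$, independently over helpers and slots.

In a given slot, let $l$ be the largest integer in $\{0,\dots,K\}$ such that helpers $1,\dots,l$ are all busy, and put $\zeta=\xi_l$. Helper $l+1$, or the local CPU if $l=K$, completes the task at normalized cost $K^re^{\zeta-g}$. The value $l$ has probability at most $2^{-l}e^{-\xi_l/K}$. Thus $\mathsf E\,e^{\zeta/K}\le2$, and $G\ge g-O(K)$.

Consider the path on which exactly the helpers $1,\dots,k$ are busy in slot $k$. A busy helper never becomes idle again, so buffers deliver nothing. Lemma 5(a) applies with $s_k=g-\xi_k$. Slot $i$ agrees with the path with probability at least $2^{-K}e^{-\xi_i/K}$. Put $k'=\min\{k+W,K\}$. By the monotonicity of $f$ and (10),
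$$-\ln P_k\le K^2\ln2+g\Bigl(F(k'/K)+\frac1K\Bigr)=K^2\ln2+\xi_k-gV(w)+\frac gK .$$
Hence $G^*(W)\le(\eta(w)+1/K)g+O(K^2)$. Together with $g\le G+O(K)$, this proves the theorem for $K$ helpers.

For one helper, take an always-idle helper whose strength is the variable $b_k$ of this system. Its buffer is never used, and it is equivalent to the $K$ helpers without buffers.

*Example for Remark 3.* Take an always-idle helper and a cycle of $K$ phases, with a uniformly random start. Phase 1 has strength $e^{g/(2r)}$. Phase $K$ has strength 0 with probability $e^{-g/2}$, and strength $e^{g/r}$ otherwise. All other phases have strength 0. Every phase occurs within the deadline, so $G\ge g-O(\ln K)$.

Apply Lemma 5(a) to the path that starts in phase 1 and has strength 0 in slot $K$, with $s_1=g/2$ and $s_k=0$ for $k>1$. If $W\le K-2$, then $P_1=1/K$, and $P_k\ge e^{-g/2}/K$ for all $k$. So $G^*(W)\le g/2+O(\ln K)$.

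### F. Proof of Theorem 3

(a) By stationarity, $Y_\pi$ has the same law as the least normalized energy $Y'$ needed to finish within the first $W+1$ slots. These slots contain $\omega'=\min\{\omega,N\}\ge wN-1$ blocks. Let $\xi$ be the $2\nu$-th smallest level among them, with $\xi=G$ if $\omega'<2\nu$.

If $\xi<G$, run the rule (4) at the constant price $e^{\xi-G}$. Facts 1 and 2 give $Y'\le e^{\xi-G}$. If $\xi=G$, compute locally. In both cases,
$$Y'\le\bigl(K/(W+1)\bigr)^re^{\xi-G}.$$
Moreover, $A_N\ge(\omega'-2\nu)\xi/N\ge(w-3/H)\xi$. Since $\xi\le G$, this gives $\xi\le A_N+(1-w+3/H)G$. Lemma 4 completes the proof.

(b) Fix $g>0$ and put $s_k=gK^{K-k}$ for $0\le k\le K$. Consider the path on which the helper is always idle and has strength $e^{s_k/r}$ in slot $k$. Let $\tau$ be the slot given by Lemma 5(a). Since the policy is statistics-free, we may choose the law after $\tau$.

Put $g'=s_{\tau-1}=Ks_\tau$. Let the helper be always idle, with i.i.d. strengths. For $1\le k\le K$, give the strength $e^{s_k/r}$ the probability $e^{-(g'-s_k)_+/K}/(K+1)$. Put the remaining mass on $e^{s_0/r}$.

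Assign $\zeta=(g'-s)_+$ to a slot of strength $e^{s/r}$. Lemma 5(b) gives $G\ge g'-O(K)$. On the chosen path, all slots before $\tau$ have $\zeta=0$, so
$$P_\tau\ge(K+1)^{-K}e^{-(W+1)g'/K}.$$
Lemma 5(a) gives $G_\pi\le(W+2)g'/K+O(K\ln K)$, which proves the claim.

### G. Proof of Theorem 4

(a) Let $a_{\max}$ be the largest strength, and put $\delta=m\ln(4K)$. Define rounded levels $\hat x_j$ as follows. If $Z_j=0$ or the block is all-busy, let $\hat x_j=G$. Otherwise let $a$ be the largest $z_k$ in the block, and put
$$\hat x_j=\begin{cases}0,&a=a_{\max},\\ \min\{G,(G-r\ln a)_+\},&a<a_{\max}.\end{cases}$$
The nonzero rounded levels lie in a set of at most $\Lambda$ numbers that contains $G$.

We claim that $\hat x_j\le x_j\le\hat x_j+\delta$. When $a<a_{\max}$, this follows from $a\le Z_j\le Ka$. For $a=a_{\max}$, inequality (1) gives $G\le m\ln2+r\ln(1+a_{\max})$. If $a_{\max}\ge1$, then $G+r\ln(K/a_{\max})\le\delta$. If $a_{\max}<1$, then $G\le\delta$. Either way $x_j\le\delta$.

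Put $V_\Lambda=(1-1/\Lambda)^\Lambda$, and use $\mathrm{GMP}(v)$ with $v=V_\Lambda+5/H+\delta/G$. Repeat the proof of Lemma 3, with $f=\hat x_j/G$ on the blocks that are not good. The upper bound on $F$ still holds because $\hat x_j\le x_j$. Inequality (6) loses at most $\delta$. Hence (5) holds with $v'=V_\Lambda+1/H$, and $v'+F(1)<1$. This contradicts Lemma 2(b). So the bound of Lemma 3 holds for this $v$, and Lemma 4 gives the result.

(b) Let the good and bad strengths be $e^{g/r}$ and $e^{g/(2r)}$. Independently in each slot, let the CPU be busy with probability $\frac12e^{-g/K}$, and let the channel independently be bad with probability $\frac12e^{-g/(2K)}$. Put $\zeta=g$ in a busy slot, $\zeta=g/2$ in an idle slot with a bad channel, and $\zeta=0$ otherwise. Lemma 5(b) gives $G\ge g-O(K)$.

Take the path that is idle and bad for $K/2$ slots, and busy and good afterwards. Data buffered in the second half is never computed by the helper. So Lemma 5(a) applies with the following values.

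- For $k\le K/2$: $s_k=g/2$ and $-\ln P_k\le g/4+K\ln4$.
- For $k>K/2$: $s_k=0$ and $-\ln P_k\le3g/4+K\ln4$.

Hence $G^*(0)\le3g/4+O(K)\le3G/4+O(K)$.

### H. Proof of Theorem 5

(a) Put $p=e^{-G/2}$ and $\rho=(D/K)p^{1/r}$. In every slot $k$, send as much as the unsent data and the buffer permit, up to $\rho a_{k,1}$. Compute the remaining $R$ bits locally in slot $K$. As in Fact 1, the normalized transmission energy is at most $p$.

Consider an optimal non-causal schedule, with energy $E^*$. Let $R_1$ be the amount it computes locally, and let $R_2$ be the amount it sends in slots where it exceeds our cap.

We claim that $R\le R_1+R_2$. If our unsent data runs out by the last idle slot, then $R=0$. Otherwise, up to that slot, our policy sends the full cap in each idle slot. In each maximal busy period it sends the smaller of $Q$ and the sum of the caps. No schedule can deliver more through transmissions within the caps. The optimal schedule delivers at least $D-R_1-R_2$ bits in this way, which proves the claim.

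By convexity, $R_1^m\le K^rE^*$. Each bit counted in $R_2$ costs at least $\rho^r$, and $R_2\le D$. Thus $R_2^m\le D^rE^*/\rho^r=K^rE^*/p$. Using $R^m\le2^r(R_1^m+R_2^m)$ and $p\le1$, we obtain
$$Y_\pi\le p+2(2K)^rY^*/p .$$
Taking expectations gives $\mathsf E\,Y_\pi\le3(2K)^re^{-G/2}$.

(b) Put $q=K/4$, so that $Q=D/q$. Take $g$ large enough that $\varepsilon=e^{-g/K}\le1/2$. An idle CPU always becomes busy in the next slot, and a busy CPU stays busy with probability $\varepsilon$. The stationary busy probability is $1/(2-\varepsilon)\ge1/2$. Independently, the channel alternates between the strengths $e^{g/r}$ (good) and $e^{g/(2r)}$ (bad), with a uniformly random start.

*Non-causal saving.* A CPU sequence with $i$ idle slots has at least $K-1-2i$ busy-to-busy transitions. There are three possibilities.

- If $i\ge q+1$, then $Y^*\le K^re^{-g}$. This is clear if some idle slot has a good channel. Otherwise at least $q$ idle slots follow a busy slot with a good channel, and sending $Q$ bits in $q$ of these busy slots completes the task.
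- If $1\le i\le q$, then $Y^*\le K^re^{-g/2}$. This has probability at most $2^K\varepsilon^{K/2-1}$.
- If $i=0$, then $Y^*=1$. This has probability at most $\varepsilon^{K-1}$.

Therefore $G\ge(1-1/K)g-O(K)$.

*Causal saving.* Take the path that starts with $q-1$ pairs, each a busy good slot followed by an idle bad slot, and is busy in the remaining $2q+2$ slots. The buffer delivers at most $(q-1)Q=D-Q$ bits. So at least $Q$ bits are computed locally or sent in idle slots over the bad channel. Lemma 5(a) applies with the following values.

- For $k\le2q-2$: $s_k=g/2$ and $P_k\ge2^{-K}$.
- For $k>2q-2$: $s_k=0$ and $P_k\ge2^{-K}\varepsilon^{2q+1}$.

Hence $G^*(0)\le(1/2+1/K)g+O(K)$. For $K\ge4$ we have $(1/2+1/K)/(1-1/K)\le1/2+2/K$, which completes the proof.
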